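# Parallel Approximation Algorithms for Submodular $b$-Matching with Ratios from $1/2$ to $1-1/\mathrm e$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give randomized parallel algorithms of polylogarithmic depth for maximizing a monotone submodular function over the $b$-matchings of a graph. The best general ratios previously known are $1/3$ for parallel algorithms and $1/2-\epsilon$ for serial local search. Our first algorithm attains $1/2-\epsilon$ on every instance by selecting locally dominant augmentations in place of locally dominant edges. Running it in layers beats the serial ratio. If all degree bounds equal $b$, the ratio is $1-(b/(b+1))^b-\epsilon$ on bipartite graphs, and it is at least $0.529$ on all graphs when $b\ge3$. For arbitrary degree bounds of at least $b_0$, it is $1-1/\mathrm e-O(b_0^{-3/4})-\epsilon$. On bipartite graphs with locally dependent objectives, we attain the optimal ratio $1-1/\mathrm e-\epsilon$ with nearly linear work.

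## 1 Introduction

We present parallel approximation algorithms for the $b$-matching problem with a monotone submodular objective. They raise the parallel approximation ratio from $1/3$ to $1/2-\epsilon$ on all instances. When the degree bounds exceed one, they also improve on the known serial algorithms for broad classes of instances.

A $b$-matching is a set of edges in which each vertex $v$ meets at most $b(v)$ edges. For linear objectives, Preis [26] showed that the Greedy matching algorithm keeps its guarantee if it chooses edges that are best only in their neighborhoods. Ferdous, Pothen, Khan, Panyala and Halappanavar [17] carried this idea over to submodular objectives. Their main theorem says that an $\epsilon$-locally dominant $b$-matching has ratio $\epsilon/(2+\epsilon)$, which is at most $1/3$. Their algorithm is concurrent, but its number of iterations can be linear in the size of the matching. Local search has the better ratio $1/2-\epsilon$ [15, 23], but it makes one exchange at a time.

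In this paper we apply local dominance to short alternating paths and cycles. Even disjoint exchanges interact through a submodular objective, so they cannot simply be performed together. We charge removed edges a linear cost, and we evaluate inserted edges against everything selected so far. A locally dominant sequence of exchanges then either improves the matching substantially or shows that no feasible set can add much more than the current value. The second conclusion is stronger than a ratio of $1/2$. It can be applied repeatedly to portions of the degree bounds, and the resulting matchings combine by taking their union.

Our results are as follows. All algorithms have polylogarithmic depth and, for fixed $\epsilon$, polynomial work.

- We obtain ratio $1/2-\epsilon$ for every graph, all degree bounds and every monotone submodular objective (Theorem 4.5).
- With no further assumption on the objective, we obtain the ratios in Table 1 when all degree bounds equal $b$. They are $1-1/\mathrm e-O(1/b)$. For unequal bounds with minimum $b_0$, we obtain $1-1/\mathrm e-O(b_0^{-3/4})-\epsilon$ (Theorem 5.1).
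- Under the local dependence assumption of [17], we obtain the optimal ratio $1-1/\mathrm e-\epsilon$ on bipartite graphs with nearly linear work (Theorem 6.1). This case includes the load balancing problem of [17].

| $b$ | 1 | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Bipartite graphs | .500 | .555 | .578 | .590 | .598 | .614 | .632 |
| All graphs | .500 | .500 | .529 | .555 | .556 | .598 | .632 |

*Table 1: Our ratios for equal degree bounds, rounded down and with $\epsilon$ omitted. Where the entry is .500, we match the serial ratio and improve only the parallel one.*

## 2 Background

This section fixes notation and collects the facts used later.

### 2.1 Submodular $b$-Matching

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge2$ edges, maximum degree $\Delta$ and no isolated vertices. We write $\delta(U)$ for the edges leaving a vertex set $U$, and $E[U]$ for the edges inside it. For a vector $x$ and a set $A$, $x(A)$ is the sum of $x$ over $A$.

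The bounds $b(v)$ are positive integers with minimum $b_0$ and maximum $\beta$. They may exceed the degrees, so an unconstrained vertex can be given any sufficiently large bound.

**Definition 2.1 (Marginal gain).** The gain of $Q\subseteq E$ with respect to $Z\subseteq E$ is $\rho_Q(Z)=f(Z\cup Q)-f(Z)$.

The objective $f$ is normalized, monotone and submodular. Thus $f(\emptyset)=0$, and $\rho_Q(Z)$ is nonnegative and does not increase as $Z$ grows. Let $M^*$ be an optimal $b$-matching and $\mathrm{OPT}=f(M^*)$. Put $f_{\max}=\max_e f(\{e\})\le\mathrm{OPT}$. If $f_{\max}=0$, our algorithms return the empty set.

Fix a total order on $E$. For $e\in A$, let $A_{<e}$ be the edges of $A$ that precede $e$, and put
$$w_{A|Z}(e)=\rho_e(Z\cup A_{<e}).$$

**Proposition 2.2.** *The weights $w_{A|Z}$ are nonnegative and do not increase as $Z$ grows. For $B\subseteq A$ we have $w_{A|Z}(B)\le\rho_B(Z)$, with equality when $B=A$.*

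*Proof.* The first statement is immediate. For the second, write $\rho_B(Z)=\sum_{e\in B}\rho_e(Z\cup B_{<e})$ and use $B_{<e}\subseteq A_{<e}$. ∎

For an integer vector $c$, let $\Pi(c)$ be the convex hull of the $c$-matchings of $G$.

**Proposition 2.3 (Edmonds; see [27, Chapters 21, 25, 33]).** *$\Pi(c)$ consists of the vectors $x\in[0,1]^E$ with $x(\delta(v))\le c(v)$ for all $v$ and*
$$x(E[U])+x(J)\le\lfloor(c(U)+|J|)/2\rfloor\qquad(U\subseteq V,\ J\subseteq\delta(U)).$$
*The displayed inequalities are redundant if $G$ is bipartite. If $c\equiv1$, only those with $|U|$ odd and $J=\emptyset$ are needed.*

The following assumption from [17] is used only in Section 6.

**Assumption 2.4 (Local dependence).** For $e\notin Z$, the gain $\rho_e(Z)$ is determined by the edges of $Z$ that share an endpoint with $e$.

### 2.2 Complexity and Approximation

An algorithm has ratio $\alpha$ if its output $M$ is always feasible and $\mathbb E f(M)\ge\alpha\,\mathrm{OPT}$. On a star, the problem is submodular maximization under a cardinality constraint, and Assumption 2.4 holds for every $f$. Hence no constant ratio above $1-1/\mathrm e$ is possible with polynomially many value queries [25]. For explicit coverage functions, such a ratio is NP-hard [14].

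We measure expected work and depth on a PRAM. A query $\rho_Q(Z)$, where $Z$ is a prefix of a stored list of edges, counts as one operation. Throughout, $0<\epsilon\le1/32$, and *polylog* means polynomial in $\log m$ and $1/\epsilon$. Losses of $O(\epsilon)$ can be reduced to $\epsilon$ by rescaling.

## 3 Related Work

Here we compare our results with earlier ones and identify the ideas that we borrow.

The ratio $1/2-\epsilon$ is due to Lee, Sviridenko and Vondrák [23] for two matroids, and to Feldman, Naor, Schwartz and Ward [15] for $b$-matchings in general graphs. Fujii [18] gave a faster serial version. Recent papers still quote this ratio for matchings [9, 20]. The improvements in [16, 28] address the intersection of many matroids.

In polylogarithmically many rounds, Chekuri and Quanrud [7] obtain $(1-\epsilon)/(p+1)$ for $p$-matchoids, which is about $1/3$ for $b$-matchings. Balkanski, Rubinstein and Singer [3] have a similar result for matroid intersections.

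For large degree bounds, one can combine continuous greedy [5, 8] with contention resolution at each vertex [11, 22]. This gives $1-1/\mathrm e-O(b_0^{-1/2})$. For $b\equiv5$, the direct product of the guarantees is about $0.43$.

| Algorithm | Instances | Ratio | Work | Depth |
|---|---|---|---|---|
| Local Lazy Greedy [17] | all | $1/3$ | $\beta m$, assuming 2.4 | $O(\beta n)$ iterations |
| Parallel greedy [7] | all | $1/3$ | polynomial | polylog |
| Local search [15, 18] | all | $1/2$ | polynomial | serial |
| Contention resolution [8, 11, 22] | all | $1-\frac1{\mathrm e}-O(b_0^{-1/2})$ | polynomial | polylog |
| Theorem 4.5 | all | $1/2$ | $m\Delta^{O(1/\epsilon)}$ | polylog |
| Theorem 5.1 | equal bounds | Table 1 | $m\Delta^{O(1/\epsilon)}$ | polylog |
| Theorem 5.1 | all | $1-\frac1{\mathrm e}-O(b_0^{-3/4})$ | $m\Delta^{O(1/\epsilon)}$ | polylog |
| Theorem 6.1 | bipartite, assuming 2.4 | $1-\frac1{\mathrm e}$ | $m$ | polylog |

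*Table 2: Comparison of guarantees. Ratios omit $\epsilon$, and work omits polylog factors.*

Section 4 uses several known devices. Cutting alternating paths into short pieces comes from [15, 23]. Ordered weights and a multiplicative acceptance test appear in [6, 30]. Hougardy and Vinkemeier [21] apply short augmentations in parallel for linear weights. Accepting a prefix of a random sequence is the adaptive sequencing method of [3], and evaluating gains against a superset of the accepted elements appears in [7]. Terao [29] organizes a serial local search for one matroid into passes over decreasing thresholds.

The recurrence in Section 5 is the one behind the amplification method of Badanidiyuru and Vondrák [2]. Their method produces a fractional solution, and rounding it to a matching loses a constant factor. We divide the degree bounds instead, so nothing has to be rounded.

The fractional algorithm in Section 6 follows [8, 13, 31]. Trimmed estimates are also used in [20]. The rounding combines pipage and dependent rounding [1, 5, 10, 19] with rounding one bit at a time [12]. A serial polynomial-time version of Theorem 6.1 follows from these tools. Its new content is the bound on depth and work.

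## 4 Locally Dominant Augmentations

We extend local dominance to augmentations, prove the resulting guarantee, and then compute such augmentations in parallel.

### 4.1 Local Dominance and Approximation Ratio

Let $k=\lceil2/\epsilon\rceil$. Fix a $b$-matching $M$ and put $w=w_{M|\emptyset}$. Give each vertex $v$ exactly $\min\{b(v),|\delta(v)|\}$ *slots*, and let each edge of $M$ occupy its own slot at each endpoint. A *cell* is either an edge $e\in M$ together with its two slots, or a single unoccupied slot. Its cost is $w(e)$ in the first case and zero in the second.

A *placed edge* is an edge of $E\setminus M$ together with a slot, occupied or not, at each endpoint. It links the two cells containing these slots.

**Definition 4.1 (Augmentation).** An augmentation $P$ is a nonempty set of at most $k$ placed edges that use distinct slots and form a connected graph on the cells they touch. Its cost $w(P)$ is the total cost of these cells. It is *profitable* with respect to $Z$ if $\rho_P(Z)\ge(1+\epsilon)w(P)$. Two augmentations are *adjacent* if they touch a common cell.

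Inside $f$ and $\rho$, we identify $P$ with its set of edges. A cell has at most two slots, so $P$ is a path or a cycle on at most $k+1$ cells. To *apply* $P$, we remove the edges of $M$ in these cells and insert the edges of $P$.

A *sweep* is a sequence of pairwise nonadjacent augmentations $P_1,\dots,P_r$ with thresholds $\tau_1,\dots,\tau_r>0$. Put $Z_0=M$ and $Z_i=Z_{i-1}\cup P_i$. An augmentation is *available after step $i$* if it is profitable with respect to $Z_i$ and adjacent to none of $P_1,\dots,P_i$. An augmentation that becomes unavailable stays unavailable.

**Definition 4.2 (Locally dominant sweep).** A sweep is locally dominant if the following conditions hold.

i) For every $i$, we have $\rho_Q(Z_{i-1})\le2\tau_i$ for $Q=P_i$, and for every $Q$ adjacent to $P_i$ that is available after step $i-1$.

ii) Every $Q$ available after step $r$ has $\rho_Q(Z_r)\le\epsilon^3f_{\max}/m$.

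Call step $i$ *good* if $P_i$ is profitable with respect to $Z_{i-1}$ and $\rho_{P_i}(Z_{i-1})\ge\tau_i$. In a good step, $P_i$ has at least half the gain of each available neighbor. Let $T=\sum_i\tau_i$, and let $T_g$ be the same sum over the good steps.

**Theorem 4.3.** *Every locally dominant sweep has the following properties.*

*(a) Applying the augmentations of the good steps gives a $b$-matching $M'$ with $f(M')\ge f(M)+\epsilon T_g/2$.*

*(b) Every $b$-matching $O$ satisfies*
$$(1-\epsilon)\rho_O(M)\le(1+\epsilon)f(M)+\epsilon^3\,\mathrm{OPT}+2(k+2)T.$$

*Proof.* (a) The augmentations touch disjoint sets of cells, and each vacates the cells it touches. So no slot is used twice, and $M'$ is a $b$-matching.

Let $D\subseteq M$ be the set of removed edges. By Proposition 2.2,
$$f(M\setminus D)\ge w(M\setminus D)=f(M)-\sum_{i\text{ good}}w(P_i).$$
Insert the good augmentations in order. Just before $P_i$ is inserted, the current set is contained in $Z_{i-1}$. Hence
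$$f(M')-f(M)\ge\sum_{i\text{ good}}\big(\rho_{P_i}(Z_{i-1})-w(P_i)\big)\ge\frac{\epsilon}{1+\epsilon}\sum_{i\text{ good}}\rho_{P_i}(Z_{i-1})\ge\frac\epsilon2T_g.$$

(b) Put $Z=Z_r$ and $u=w_{O|Z}$. The weights $u$ sum to $\rho_O(Z)$ and vanish on $O\cap M$. Place the edges of $O\setminus M$ in distinct slots, which is possible because $O$ is a $b$-matching. They form disjoint paths and cycles on the cells.

In each component with $t>k$ edges, number the edges consecutively modulo $t$. Choose a uniformly random starting edge, and delete the edges at offsets $0,k+1,2(k+1),\dots$ below $t$. Each edge is deleted with probability $\lceil t/(k+1)\rceil/t\le2/(k+1)\le\epsilon$, and each remaining component has at most $k$ edges.

Some outcome therefore keeps a $1-\epsilon$ fraction of the weight $u$. Its components $Q_1,\dots,Q_s$ are pairwise nonadjacent augmentations, and $s\le m$. By Proposition 2.2,
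$$(1-\epsilon)\rho_O(Z)\le\sum_j\rho_{Q_j}(Z).$$
We split the sum into three parts.

i) The $Q_j$ that are not profitable with respect to $Z$ contribute at most $(1+\epsilon)\sum_jw(Q_j)\le(1+\epsilon)f(M)$.

ii) The $Q_j$ that are available after step $r$ contribute at most $\epsilon^3f_{\max}\le\epsilon^3\mathrm{OPT}$.

iii) Every other $Q_j$ is profitable with respect to $Z$ and adjacent to some $P_i$. Charge it to the first such $P_i$. It was available after step $i-1$, so $\rho_{Q_j}(Z)\le\rho_{Q_j}(Z_{i-1})\le2\tau_i$. Each $P_i$ touches at most $k+1$ cells and is therefore charged at most $k+1$ times. This part contributes at most $2(k+1)T$.

Finally, $f(Z)-f(M)=\sum_i\rho_{P_i}(Z_{i-1})\le2T$. Monotonicity gives $\rho_O(M)\le\rho_O(Z)+2T$, and (b) follows. ∎

### 4.2 Sweep Algorithm

Algorithm 1 builds a sweep in batches. Availability and gains refer to the sweep built so far.

**Algorithm 1: Sweep($M$)**

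1. Compute $w$, list all augmentations, and start with the empty sweep.
2. For $\tau=kf_{\max},\,kf_{\max}/2,\dots$, ending with the first value that is at most $\epsilon^3f_{\max}/m$:
   - Let $X$ be the set of available augmentations with gain at least $\tau$.
   - While $X\ne\emptyset$:
     1. Order $X$ uniformly at random. Let $Q_1,\dots,Q_s$ be obtained by taking, in this order, each augmentation that is not adjacent to one already taken.
     2. For $0\le j\le s$, let $X_j$ be the members of $X$ that would remain available with gain at least $\tau$ if $Q_1,\dots,Q_j$ were appended. Find the least $j^*$ with $|X_{j^*}|\le|X|/2$.
     3. Append $Q_1,\dots,Q_{j^*}$, each with threshold $\tau$. Set $X=X_{j^*}$.
3. Return $M'$ and $T$.

The index $j^*$ exists because $X=X_0\supseteq X_1\supseteq\dots\supseteq X_s=\emptyset$.

**Lemma 4.4.** *Algorithm 1 produces a locally dominant sweep with $\mathbb E T_g\ge\mathbb E T/2$.*

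*Proof.* Gains never increase and availability is never regained. So $X$ is always the set of all available augmentations with gain at least $\tau$.

While threshold $\tau$ is in use, every available augmentation has gain at most $2\tau$. For the first threshold this follows from $\rho_P\le kf_{\max}$. For later thresholds it follows from the termination of the previous loop. Each appended augmentation was available at the start of its batch, so it obeys the same bound. This proves condition i), and the last threshold gives condition ii).

Fix a batch and condition on $Q_1,\dots,Q_{j-1}$. These determine $X_{j-1}$ and whether $j\le j^*$. Suppose that $j\le j^*$, so that $|X_{j-1}|>|X|/2$. Let $Y$ be the members of $X$ adjacent to none of $Q_1,\dots,Q_{j-1}$. All of them come after these augmentations in the random order, and permuting them preserves the conditioning. Hence $Q_j$ is uniform in $Y$.

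Since $X_{j-1}\subseteq Y\subseteq X$, we have $Q_j\in X_{j-1}$ with probability at least $1/2$. In that case the step is good. Multiply by $\tau$ and sum over all steps and batches. ∎

**Algorithm 2: Repeated Sweeps**

1. Set $M_0=\emptyset$ and $t^*=\lceil8(k+2)/\epsilon^4\rceil$.
2. For $t=0,\dots,t^*-1$, compute $(M_{t+1},T_t)=\mathrm{Sweep}(M_t)$.
3. Return the matching $M_t$, with $t<t^*$, whose $T_t$ is smallest.

**Theorem 4.5.** *Let $M$ be the output of Algorithm 2. There is a random variable $\gamma\ge0$ with $\mathbb E\gamma\le4\epsilon^3\mathrm{OPT}$ such that, simultaneously for all $b$-matchings $O$,*
$$\rho_O(M)\le(1+4\epsilon)f(M)+\gamma.\tag{4.1}$$
*In particular, the algorithm has ratio $1/2-2\epsilon$.*

*Proof.* By Theorem 4.3(a) and Lemma 4.4,
$$\mathrm{OPT}\ge\mathbb E f(M_{t^*})\ge\frac\epsilon4\sum_t\mathbb E T_t\ge\frac{\epsilon t^*}4\,\mathbb E\min_tT_t.$$
Thus $2(k+2)\,\mathbb E\min_tT_t\le\epsilon^3\mathrm{OPT}$. Dividing Theorem 4.3(b) by $1-\epsilon$ gives (4.1) with $\gamma=2\epsilon^3\mathrm{OPT}+4(k+2)\min_tT_t$.

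For $O=M^*$, the left side of (4.1) is at least $\mathrm{OPT}-f(M)$. Hence $\mathbb E f(M)\ge(1-4\epsilon^3)\mathrm{OPT}/(2+4\epsilon)\ge(1/2-2\epsilon)\mathrm{OPT}$. ∎

### 4.3 Parallel Implementation

We use the following theorem of Blelloch, Fineman and Shun [4]. Order the vertices of an $N$-vertex graph uniformly at random. In each round, take every remaining vertex that precedes all its remaining neighbors, and delete the taken vertices and their neighbors. This process computes the greedy independent set for the order, and it ends in $O(\log^2N)$ rounds with probability at least $1-1/N$. It never needs more than $N$ rounds, so the bound also holds in expectation.

**Lemma 4.6.** *Algorithm 2 has polylog depth and work $m\Delta^{O(1/\epsilon)}\cdot\mathrm{polylog}$.*

*Proof.* Traverse an augmentation along its path or cycle. There are at most $2m\Delta^2$ choices for the first directed placed edge. Each later edge starts in the other slot of the cell just entered, which leaves at most $\Delta^2$ choices. So there are $N\le2km\Delta^{2k}$ augmentations. They can be listed in $k$ parallel stages, with duplicates removed by sorting.

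There are $O(\epsilon^{-5})$ sweeps, each with $O(\log(m/\epsilon))$ thresholds. Each batch at least halves $X$, so a threshold has at most $1+\log_2N=O(k\log m)$ batches.

Within a batch we run the process of [4] without constructing the adjacency graph. In each round, every cell points to the earliest remaining augmentation that touches it. An augmentation is taken if all its cells point to it. We then find $j^*$ by binary search, where each probe makes at most $N$ simultaneous queries. Testing whether a step is good takes one query.

Each of these rounds and probes has polylog depth and work $N\cdot\mathrm{polylog}$. ∎

## 5 Layered Algorithm

We now use (4.1) to pass the ratio $1/2$. The objective remains an arbitrary monotone submodular function.

**Theorem 5.1.** *Ratio $\alpha-O(\epsilon)$ can be attained with polylog depth and work $m\Delta^{O(1/\epsilon)}\cdot\mathrm{polylog}$ in each of the following cases.*

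*(a) $G$ is bipartite, $\ell$ divides every $b(v)$, and $\alpha=1-(1+1/\ell)^{-\ell}$.*

*(b) $G$ is arbitrary, $2\ell$ divides every $b(v)$, and $\alpha=1-(1+1/\ell)^{-\ell}$.*

*(c) $G$ is arbitrary, all bounds equal an odd number $b$, and $\alpha=1-(1+1/\chi)^{-b}$, where $\chi=b+\frac{b-1}{b+1}$.*

*(d) $G$ is bipartite, $b_0\ge4$, and $\alpha=11/21$.*

*(e) $G$ and the bounds are arbitrary, and $\alpha=1-1/\mathrm e-O(b_0^{-3/4})$.*

Cases (a)–(c) give Table 1. Every case uses the following algorithm with positive integer vectors $c_1,\dots,c_\ell$ whose sum is $b$.

**Algorithm 3: Layered Sweeps**

1. Set $S_0=\emptyset$.
2. For $i=1,\dots,\ell$, run Algorithm 2 with degree bounds $c_i$ and objective $A\mapsto\rho_A(S_{i-1})$. Let $S_i$ be the union of its output and $S_{i-1}$.
3. Return $S_\ell$.

The output is a $b$-matching. We analyze the algorithm for $\ell\le\epsilon^{-2}$, in which case Lemma 4.6 gives the stated depth and work. This restriction is automatic when $b_0\le\epsilon^{-2}$. Larger $b_0$ is handled at the end of the section.

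Put $u_i=w_{M^*|S_i}$ and $d_i=\mathrm{OPT}-f(S_i)$. By Proposition 2.2, $u_i(M^*)\ge d_i$, and $u_i(e)$ is nonincreasing in $i$. The vector $u_0$ is not random and sums to $\mathrm{OPT}$.

**Lemma 5.2.** *There are random variables $\gamma_i\ge0$ with $\mathbb E\sum_i\gamma_i\le8\epsilon\,\mathrm{OPT}$ such that every $z\in\Pi(c_i)$ supported on $M^*$ satisfies*
$$\sum_{e\in M^*}z(e)u_i(e)\le d_{i-1}-d_i+\gamma_i.$$

*Proof.* The optimum of layer $i$ is at most $\mathrm{OPT}$, and its output has value $d_{i-1}-d_i$. By (4.1), every $c_i$-matching $O\subseteq M^*$ satisfies
$$u_i(O)\le\rho_O(S_i)\le(1+4\epsilon)(d_{i-1}-d_i)+\gamma_i',\qquad\mathbb E\gamma_i'\le4\epsilon^3\mathrm{OPT}.$$
The vector $z$ is a convex combination of such matchings. Take $\gamma_i=4\epsilon(d_{i-1}-d_i)+\gamma_i'$. The expected sum is at most $(4\epsilon+4\ell\epsilon^3)\mathrm{OPT}\le8\epsilon\,\mathrm{OPT}$. ∎

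### 5.1 Fixed Layers

Suppose that $\lambda_i\mathbf 1_{M^*}\in\Pi(c_i)$ for each $i$. Lemma 5.2 gives $(1+\lambda_i)d_i\le d_{i-1}+\gamma_i$. The ratio is therefore at least
$$1-\prod_{i=1}^\ell(1+\lambda_i)^{-1}-8\epsilon.$$

*Proof of Theorem 5.1(a)–(d) for $b_0\le\epsilon^{-2}$.* It suffices to choose $c_i$ and $\lambda_i$ and to check Proposition 2.3.

(a) Take $c_i=b/\ell$ and $\lambda_i=1/\ell$. The degree inequalities hold, and $G$ is bipartite.

(b) Take the same $c_i$ and $\lambda_i$. Orient $M^*$ along Euler trails, so that the indegree and outdegree of each vertex differ by at most one. Both are at most $b(v)/2$, since $b(v)$ is even. Split each $v$ into a head copy and a tail copy, each with the integer bound $b(v)/(2\ell)$. The resulting graph is bipartite, so the constant vector $1/\ell$ is a convex combination of its feasible edge sets. Each of these sets is a $c_i$-matching of $G$.

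(c) Take $\ell=b$, $c_i\equiv1$ and $\lambda_i=1/\chi$. The degree inequalities hold because $\chi\ge b$. We must show that each odd set $U$ contains at most $\chi(|U|-1)/2$ edges of $M^*$. If $|U|\le b$, this holds because $G$ is simple. Otherwise $|U|\ge b+2$ and $b|U|$ is odd, so the number of edges is at most
$$\frac{b|U|-1}2=\Big(b+\frac{b-1}{|U|-1}\Big)\frac{|U|-1}2\le\chi\,\frac{|U|-1}2.$$

(d) Take $c_1=\lceil b/2\rceil$ with $\lambda_1=1/2$, and $c_2=\lfloor b/2\rfloor$ with $\lambda_2=2/5$. The degree inequalities hold because $\lfloor t/2\rfloor\ge2t/5$ for integers $t\ge4$. Finally, $1-\frac23\cdot\frac57=\frac{11}{21}$. ∎

### 5.2 Random Layers

Rounding $b(v)/\ell$ down can waste a fraction of about $\ell/b_0$ of each bound. This would give only the known loss $O(b_0^{-1/2})$. We instead distribute the remainders at random, so that the errors cancel over the neighbors of a vertex and over consecutive layers.

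Choose independent uniform shifts $\theta_v\in[0,1)$, and set
$$c_i(v)=\lfloor i\,b(v)/\ell+\theta_v\rfloor-\lfloor(i-1)b(v)/\ell+\theta_v\rfloor.$$

**Lemma 5.3.** *If $4\le\ell\le\min\{b_0/16,\epsilon^{-2}\}$, these layers give ratio at least*
$$1-(1+1/\ell)^{-\ell}-12\ell\,b_0^{-3/2}-2/b_0-8\epsilon.$$

*Proof.* We have $\sum_ic_i(v)=b(v)$ and $c_i(v)\ge b(v)/(2\ell)\ge8$. Put $\xi_i(v)=c_i(v)/b(v)-1/\ell$. These variables have mean zero and are independent for different vertices. By telescoping, the sum of $\xi_i(v)$ over any interval of indices $i$ has absolute value at most $1/b_0$.

We first construct a point of $\Pi(c_i)$ supported on $M^*$. For $e=vv'\in M^*$, let
$$y_i(e)=1/\ell+\xi_i(v)+\xi_i(v')\in[0,2/\ell].$$
Since $v$ meets at most $b(v)$ edges of $M^*$,
$$y_i(\delta(v))\le(1+\sigma_i(v))\,c_i(v),\qquad\text{where }\ \sigma_i(v)=\frac1{c_i(v)}\Big|\sum_{v':\,vv'\in M^*}\xi_i(v')\Big|.$$
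The neighbors $v'$ are distinct, so the inner sum has mean zero and variance at most $b(v)/b_0^2$. Hence
$$\mathbb E\sigma_i(v)\le\frac{2\ell}{b(v)}\cdot\frac{\sqrt{b(v)}}{b_0}\le2\ell\,b_0^{-3/2}.$$
Put $\kappa=16\ell/b_0^2$ and
$$z_i(e)=y_i(e)\max\{0,\ 1-\kappa-\sigma_i(v)-\sigma_i(v')\}.$$
Because $(1+\sigma)(1-\kappa-\sigma)\le1-\kappa$ for $\sigma\ge0$, we have $z_i(\delta(v))\le(1-\kappa)c_i(v)$.

We claim that $2z_i(E[U])\le c_i(U)-1$ for every nonempty $U$. If $|U|\ge b_0/8$, this follows from $\kappa\,c_i(U)\ge\kappa\,b_0^2/(16\ell)=1$. If $|U|<b_0/8$, the edges of $E[U]$ at a vertex $v$ have total value at most $b_0/(4\ell)\le c_i(v)-1$, and the claim follows by summing. Since also $z_i\le1/2$, Proposition 2.3 gives $z_i\in\Pi(c_i)$.

Next we bound the effect of using $z_i$ in place of the constant vector $1/\ell$. Define
$$\eta_i=\sum_{e\in M^*}(y_i(e)-z_i(e))\,u_0(e),\qquad h_i=\sum_{e\in M^*}(y_i(e)-1/\ell)\,u_i(e).$$
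Since $u_0$ is not random and $b_0\ge64$,
$$\mathbb E\eta_i\le\frac2\ell\big(\kappa+4\ell\,b_0^{-3/2}\big)\mathrm{OPT}\le12\,b_0^{-3/2}\,\mathrm{OPT}.$$
From $u_i\le u_0$ we get $\sum_ez_i(e)u_i(e)\ge d_i/\ell+h_i-\eta_i$. Put $q=(1+1/\ell)^{-1}$. Lemma 5.2 yields $d_i\le q(d_{i-1}+\gamma_i+\eta_i-h_i)$, and so
$$d_\ell\le q^\ell\,\mathrm{OPT}+\sum_i(\gamma_i+\eta_i)-\sum_iq^{\ell-i+1}h_i.\tag{5.1}$$

The weights $u_i$ depend on the shifts, so we bound the last sum for every outcome. Fix $e$. The increasing sequence $q^{\ell-i+1}$ is a nonnegative combination of indicators of suffixes, with total coefficient at most one. The nonincreasing sequence $u_i(e)$ is a nonnegative combination of indicators of prefixes, with total coefficient at most $u_0(e)$. Their product is therefore a nonnegative combination of indicators of intervals, with total coefficient at most $u_0(e)$.

On each interval, the sum of $y_i(e)-1/\ell$ has absolute value at most $2/b_0$. So the last sum in (5.1) has absolute value at most $2\,\mathrm{OPT}/b_0$. Taking expectations proves the lemma. ∎

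*Proof of the remaining cases of Theorem 5.1.* If $b_0>\epsilon^{-2}$, apply Lemma 5.3 with $\lceil1/\epsilon\rceil$ layers. Since $(1+1/\ell)^{-\ell}=1/\mathrm e+O(1/\ell)$, the ratio is $1-1/\mathrm e-O(\epsilon)$. This suffices in all five cases, as each $\alpha$ is at most $1-1/\mathrm e$.

If $b_0\le\epsilon^{-2}$, only (e) remains. For $b_0\ge2^{16}$, apply Lemma 5.3 with $\ell=\lfloor b_0^{3/4}\rfloor$. Smaller $b_0$ is covered by the implied constant. ∎

## 6 Locally Dependent Objectives

To balance the load in Fock matrix computations, Ferdous et al. [17] maximize $\sum_vW(M\cap\delta(v))^{1/2}$ on a bipartite graph with edge weights $W$. Like every sum of functions of the individual sets $M\cap\delta(v)$, this objective satisfies Assumption 2.4. For such instances we reach the limit given in Section 2.2, whatever the degree bounds.

**Theorem 6.1.** *If $G$ is bipartite and Assumption 2.4 holds, ratio $1-1/\mathrm e-O(\epsilon)$ can be attained with polylog depth and work $m\cdot\mathrm{polylog}$.*

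We may assume that $b(v)\le m$. Let $F(x)$ be the expected value of $f$ on a set containing each edge $e$ independently with probability $x(e)$. Call $x\in[0,1]^E$ *feasible* if $x(\delta(v))\le b(v)$ for all $v$. The theorem follows from the two lemmas below.

### 6.1 Fractional Solution

**Lemma 6.2.** *With polylog depth and work $m\cdot\mathrm{polylog}$, one can compute a feasible $x$ with $\mathbb E F(x)\ge(1-1/\mathrm e-O(\epsilon))\mathrm{OPT}$.*

*Proof.* For $y\ge0$, let $R(y)$ contain each edge $e$ independently with probability $1-\exp(-y(e))$, and put $H(y)=\mathbb E f(R(y))$. Then $\partial_eH(y)=\mathbb E\rho_e(R(y))$, which is nonnegative and nonincreasing in $y$. Put $K=\lceil\epsilon^{-1}\ln n\rceil$ and $\eta=\epsilon/K$, and define
$$L_v=\frac{y(\delta(v))}{b(v)},\qquad\Phi=\sum_v\mathrm e^{KL_v},\qquad\Lambda=\frac{\ln\Phi}K,\qquad p(e)=\sum_{v\in e}\frac{\mathrm e^{KL_v}}{b(v)}.$$

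Start with $y\equiv\epsilon/m$, so that $\Lambda\le2\epsilon$. While $\Lambda\le1-\epsilon$, and for at most $I$ iterations, do the following. The number $I$ is chosen below.

1. Draw $s=\lceil\epsilon^{-2}\ln(2mI/\epsilon)\rceil$ samples of $R=R((1+\eta)y)$. Let $\hat\varphi_e(t)$ be the fraction of samples with $\rho_e(R)>t$.
2. Compute the trimmed mean $\int_0^\infty\max\{0,\hat\varphi_e(t)-\epsilon\}\,dt$ for each $e$. Let $g(e)$ be the least such value computed for $e$ so far.
3. Put $\mu=\max_eg(e)/p(e)$. Multiply $y(e)$ by $1+\eta$ for every $e$ with $g(e)/p(e)\ge(1-\epsilon)\mu$.

Return $x=1-\exp(-y)$. Before each iteration $L_v\le\Lambda\le1-\epsilon$, so $L_v\le1$ always. Since $x\le y$, the output is feasible.

The Dvoretzky–Kiefer–Wolfowitz inequality [24] says that an empirical distribution function from $s$ samples is uniformly within $\epsilon$ of the true one, except with probability $2\exp(-2s\epsilon^2)$. So with probability at least $1-\epsilon$, all our estimates have this accuracy. We assume that they do. Then $g(e)\le\partial_eH((1+\eta)y)$.

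Let $u_0=w_{M^*|\emptyset}$. For $e\in M^*$, integrating only up to $u_0(e)$ shows that the trimmed mean is at least
$$\mathbb E\min\{\rho_e(R),u_0(e)\}-2\epsilon u_0(e)\ \ge\ \mathbb E\,w_{M^*|R}(e)-2\epsilon u_0(e).$$
The right side does not increase as $y$ grows, so it is also a lower bound on $g(e)$. Summing gives $g(M^*)\ge(1-2\epsilon)\mathrm{OPT}-H((1+\eta)y)$.

We may suppose that $H(y)<(1-1/\mathrm e)\mathrm{OPT}$ throughout, since $y$ only grows. Concavity along rays gives $H((1+\eta)y)\le(1+\eta)H(y)$. Therefore
$$g(M^*)\ge D:=(1-3\epsilon)\mathrm{OPT}-H(y)\ge\mathrm{OPT}/4.$$
Also $p(M^*)\le\Phi$, so $\mu\ge D/\Phi$.

Let primes denote values after an iteration. Since $K(L_v'-L_v)\le\epsilon$,
$$\Lambda'-\Lambda\le\frac{1+\epsilon}\Phi\sum_v\mathrm e^{KL_v}(L_v'-L_v)=\frac{1+\epsilon}\Phi\sum_ep(e)\big(y'(e)-y(e)\big).$$
Since $y\le y'\le(1+\eta)y$, it follows that
$$H(y')-H(y)\ge\sum_eg(e)\big(y'(e)-y(e)\big)\ge(1-2\epsilon)\,D\,(\Lambda'-\Lambda).$$
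Thus $D'\le D\exp(-(1-2\epsilon)(\Lambda'-\Lambda))$. Once $\Lambda>1-\epsilon$, we have $D\le\mathrm e^{-1+5\epsilon}\mathrm{OPT}$, which gives the required value.

It remains to choose $I$ so that this point is reached. Each ratio $g(e)/p(e)$ is nonincreasing. Since $y(e)\le m$, an edge is multiplied fewer than $t_0=1+\lceil\log_{1+\eta}(m^2/\epsilon)\rceil$ times. In any $t_0$ consecutive iterations, $\mu$ falls by a factor $1-\epsilon$. Otherwise, the edge attaining the last maximum would have been multiplied in all of them. During the loop, $\mathrm e^{-K}\mathrm{OPT}/4\le\mu\le m\,\mathrm{OPT}$. Hence $I=O(t_0(K+\log m)/\epsilon)$ suffices, and this is polylog. Each iteration makes $ms$ simultaneous queries. ∎

### 6.2 Parallel Rounding

**Lemma 6.3.** *Under the hypotheses of Theorem 6.1, a feasible $x$ can be rounded to a $b$-matching $M$ with $\mathbb E f(M)\ge(1-\epsilon)F(x)-\epsilon\,\mathrm{OPT}$, with polylog depth and work $m\cdot\mathrm{polylog}$.*

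*Proof.* Put $h=\lceil\log_2(m/\epsilon)\rceil$ and $\pi=\epsilon/h$. Round $x$ down to multiples of $2^{-h}$. This loses at most $m2^{-h}f_{\max}\le\epsilon\,\mathrm{OPT}$. For $a=2^{-h},2^{-h+1},\dots,1/2$, call an edge *odd* if $x(e)/a$ is odd, and perform the following stage.

1. Pair the odd edges at each vertex, leaving at most one unpaired.
2. *Drop* each odd edge independently with probability $\pi$, which means subtracting $a$ from its value. The pairings join the other odd edges into trails.
3. By erasing loops, split each trail into simple cycles and at most one simple path with the same ends as the trail. The cycles are even because $G$ is bipartite.
4. Along each path and cycle, alternately add and subtract $a$. Choose the starting signs by independent fair coins.

After the stage, all values are multiples of $2a$ in $[0,1]$. So the final vector is integral.

We check feasibility at a vertex $v$. The sum $x(\delta(v))$ increases only through paths that end at $v$, and by at most $a$ for each. The corresponding trail ends with an edge that is unpaired at $v$ or whose partner at $v$ was dropped. A dropped partner cancels the increase. If there is an unpaired edge, then $x(\delta(v))/a$ was odd while $b(v)/a$ is even, so there is room for one increase.

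Next we bound the loss. The function that sends $A\subseteq E$ to the value of $F$ on the restriction of $x$ to $A$ is normalized, monotone and submodular. By Proposition 2.2, even setting the dropped edges to zero would keep a $1-\pi$ fraction of $F(x)$ in expectation.

Now let $\nu$ be the alternating $\pm1$ vector of a simple path or cycle. The second derivative of $F$ along $\nu$ is
$$\sum_{e\ne e'}\nu(e)\nu(e')\,\partial_e\partial_{e'}F.$$
By Assumption 2.4, the terms for nonadjacent edges vanish. Adjacent edges of a simple path or cycle are consecutive and have opposite signs, and $\partial_e\partial_{e'}F\le0$ by submodularity. So $F$ is convex along $\nu$. Revealing the coins one at a time shows that step 4 does not decrease the expectation of $F$. The $h$ stages together keep a fraction $(1-\pi)^h\ge1-\epsilon$.

Finally, some trail has at least $t$ edges with probability at most $2m(1-\pi)^t$. Hence every fixed moment of the longest trail length is polylog. Each edge traverses its own trail, and the first edge of the trail in the fixed order carries out steps 3 and 4 serially. This gives the stated depth and work. ∎
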